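# Worst-case divergence of Xu's ordered LMSER learning algorithm at polynomially small learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lv, Yi and Tan found an invariant set for the deterministic discrete time (DDT) system of Xu's one-unit LMSER algorithm when $\eta\sigma\le 1/4$. Here $\eta$ is the learning rate and $\sigma$ is the largest eigenvalue of the correlation matrix. We show that this guarantee deteriorates polynomially for the triangular version of the algorithm, which extracts $p$ ordered components in dimension $n\ge p$. For every fixed $\gamma>0$, all large $p$, and any $\eta\sigma\ge p^{-2/7+\gamma}$, we construct a positive definite correlation matrix for which trajectories diverge from open sets of arbitrarily small initial weights. Conversely, $\eta\sigma\le 1/(4np)$ gives an invariant set containing the unit ball. At half this rate, if the eigenvalues are distinct and positive, almost every trajectory in the set converges to the ordered eigenvectors. For $p=n$, the largest safe rate therefore lies between two negative powers of $n$; the exact exponent is left open. Sanger's extension of Oja's algorithm, in contrast, is safe at rates of order $1/\log^2 p$.

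*Keywords:* Principal component analysis; Xu's learning algorithm; Deterministic discrete time system; Invariant set; Toeplitz matrices

## 1. Introduction

Oja's rule [7] and Xu's least mean square error reconstruction (LMSER) rule [11] both train a linear neuron to find a principal eigenvector. Each has a multi-unit version in which a neuron is deflated by the neurons before it, so that eigenvectors are extracted in order [1,8,11]. With a constant learning rate, such rules are commonly studied through their DDT systems [12,13]. These systems are cubic, and large weights escape to infinity. The first task is therefore to find an invariant set.

Lv, Yi and Tan [6] did this for one LMSER unit. They showed that the ball $\|w\|^2\le 1+1/(2\eta\sigma)$ is invariant when $\eta\sigma\le1/4$, in every dimension. They also observed that Xu's rule tends to move faster than Oja's at equal learning rates. Their paper starts from the multi-unit algorithm but analyzes only its first unit.

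The closest work on several units is by Gao, Li and Lu. In [2], where the multi-unit system is called TriOFM-(Obj2), they determine its equilibria and their local stability. In [3] they prove global convergence for a different triangular iteration, with a step size of order $4^{-p}/\sigma$. Triangular truncation can enlarge the norm of a $p\times p$ matrix by at most a factor of order $\log p$ [5]. One might thus expect that, for small initial weights, the bound of [6] survives with a polylogarithmic loss.

This paper shows that it does not. To guarantee non-divergence for all correlation matrices, one needs $\eta\sigma\le p^{-2/7+o(1)}$. This holds however small the initial weights are, even if their size is chosen with knowledge of the matrix. To our knowledge, this is the first polynomial obstruction of this kind. We also prove that a polynomially small rate suffices.

The construction rests on two classical facts of numerical analysis. An explicit time step amplifies oscillatory modes, and a triangular Toeplitz matrix can show transient growth that its eigenvalues do not reveal (see [10]). The new difficulty is to make the nonlinear learning rule sustain this growth by itself.

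Section 2 sets up the system. Section 3 gives the invariant set and the convergence theorem. Section 4 constructs the divergent trajectories. Section 5 compares Xu's and Sanger's algorithms and discusses the scope of the example, and Section 6 concludes.

## 2. Formulation and preliminaries

Let $C$ be an $n\times n$ correlation matrix with eigenvalues $\sigma=\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $v_1,\dots,v_n$. The DDT system with $p\le n$ units is

$$
w_l(k+1)=w_l+\eta\Big[2Cw_l-\sum_{i\le l}Cw_iw_i^Tw_l-\sum_{i\le l}w_iw_i^TCw_l\Big],\qquad 1\le l\le p, \tag{1}
$$

where the right side is evaluated at time $k$. Put $W=[w_1,\dots,w_p]$, and let $\mathrm{UT}$ set the entries below the diagonal to zero. Then (1) reads

$$
W(k+1)=W+\eta\big[2CW-CW\,\mathrm{UT}(W^TW)-W\,\mathrm{UT}(W^TCW)\big]. \tag{2}
$$

This is the standard form of the rule; see [1] and [2, Eq. (16)]. In Eq. (1) of [6], the terms of the first deflation sum are printed as $Cw_lw_i^Tw_i$, which we read as a misprint. For $p=1$, (2) is exactly the system analyzed there.

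Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the order on symmetric matrices.

**Definition 1.** An *invariant set* is a compact set that (2) maps into itself. A trajectory *diverges* if $\|W(k)\|\to\infty$.

**Definition 2.** A number $a$ is *safe* for $(n,p)$ if, whenever $C$ is positive definite and $\eta\sigma\le a$, some invariant set contains a neighborhood of $W=0$. Let $a^*(n,p)$ be the supremum of the safe numbers.

The result of [6] gives $a^*(n,1)\ge1/4$.

We work in an eigenbasis of $C$ and write $b_i=\eta\lambda_i$. If $Y$ is a block of rows of $W$ with a common value $b_i=b$, then

$$
Y(k+1)=Y\big[(1+2b)I-\mathrm{UT}(H)\big],\qquad H=bW^TW+\eta W^TCW\succeq 2bY^TY. \tag{3}
$$

For symmetric $H$ with diagonal part $\Delta$,

$$
\mathrm{UT}(H)+\mathrm{UT}(H)^T=H+\Delta,\qquad \|\mathrm{UT}(H)\|\le L_p\|H\|,\qquad L_p=1+\lceil\log_2p\rceil. \tag{4}
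$$

The inequality is classical [5]. It follows by splitting $\mathrm{UT}(H)$ into its diagonal and $\lceil\log_2p\rceil$ dyadic layers, each of norm at most $\|H\|$.

Two lemmas will be used at the two ends of a divergent trajectory.

**Lemma 1.** *Let $v$ be a unit eigenvector of $\eta C$ with eigenvalue $b\le1/2$. If $b\|v^TW(k)\|^2>3$ for some $k$, then the trajectory diverges.*

**Proof.** Let $y=v^TW(k)$. By (3) and (4),
$$y(k+1)y^T\le(1+2b-b\|y\|^2)\|y\|^2.$$
Hence $\|y(k+1)\|\ge(b\|y\|^2-2)\|y\|$. The factor exceeds one, and it increases at every later step. □

**Lemma 2.** *Let $0<a\le1$ and $0<\varepsilon<1/2$, and suppose that every $b_i$ lies in $[a/2,a]\cup[\varepsilon a/2,\varepsilon a]$. If $\|W(0)\|^2\le1/(64L_p)$, then the trajectory extends to all negative times, with $W(-k)\to0$.*

The proof is deferred to the Appendix.

## 3. Invariant set and convergence

**Theorem 1.** *Let $C$ have $m$ distinct eigenvalues, with spectral projections $\Pi_1,\dots,\Pi_m$. If $\eta\sigma\le1/(4mp)$, then*

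$$
S=\{W:\ \|\Pi_jW\|^2\le2\ \text{ for } j=1,\dots,m\}
$$

*is an invariant set of (2). It contains the ball $\|W\|^2\le2$.*

**Proof.** Let $W\in S$, and let $Y$ be the block of rows belonging to one eigenvalue. In (3) we have $\|H\|\le2\eta\sigma\|W\|^2\le4m\eta\sigma\le1/p$.

Row $i$ of $U=\mathrm{UT}(H)$ has squared norm at most $(H^2)_{ii}\le\|H\|H_{ii}$. By Cauchy–Schwarz, every vector $y$ satisfies
$$\|y^TU\|^2\le p\|H\|\sum_i y_i^2H_{ii}.$$
Thus $UU^T\preceq\Delta$. With $\mu=1+2b$ and $X=YY^T$, we obtain

$$
Y(k+1)Y(k+1)^T=Y[\mu^2I-\mu(H+\Delta)+UU^T]Y^T\preceq\mu^2X-2\mu bX^2.
$$

The eigenvalues $t$ of $X$ lie in $[0,2]$, and
$$\mu^2t-2\mu bt^2=t+2bt(2-t)+4b^2t(1-t).$$
Since $b\le1/4$, this is at most $25/16$ for $t\le1$, and at most $t+(2-t)=2$ for $t\ge1$. □

The next proof uses the unit-by-unit strategy of [3].

**Theorem 2.** *Suppose that $\lambda_1>\dots>\lambda_n>0$ and $\eta\sigma\le1/(8np)$. For almost every $W(0)\in S$, each $w_l(k)$ converges exponentially to $v_l$ or $-v_l$.*

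**Proof.** Assume the conclusion for the first $l-1$ units. By (1) and Theorem 1, the vector $w=w_l=\sum z_iv_i$ satisfies $w(k+1)=w-\nabla E(w)+e(k)$. Here $e(k)$ decays exponentially and

$$
E(w)=\tfrac12\|w\|^2\sum_ib_iz_i^2-\sum_{i\ge l}b_iz_i^2 .
$$

The iterates stay in the ball $\|w\|^2\le2n$, on which $\nabla^2E\preceq6\eta\sigma\|w\|^2I\preceq\frac32I$. Therefore

$$
E(w(k+1))\le E(w(k))-\tfrac14\|\nabla E(w(k))\|^2+O(\|e(k)\|).
$$

It follows that the gradients and the increments tend to zero.

At a critical point, $z_i\ne0$ forces $i\ge l$ and $b_i(2-\|w\|^2)=\eta w^TCw>0$. As the $b_i$ are distinct, the critical points are $0$ and $\pm v_j$ with $j\ge l$. There are finitely many, so $w(k)$ converges to one of them.

The first $l$ units form a closed polynomial system with block triangular Jacobian. At $w=\pm v_j$, the last diagonal block has eigenvalues

$$
1-b_i-b_j\ \ (i<l),\qquad 1-4b_j,\qquad 1+b_i-b_j\ \ (i\ge l,\ i\ne j).
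$$

At $w=0$ they are $1$ for $i<l$ and $1+2b_i$ for $i\ge l$. All these numbers are positive. At $w=\pm v_l$ they are all less than one, as are those of the earlier blocks, so convergence is exponential.

At every other limit, some eigenvalue exceeds one. For a fixed point with invertible Jacobian and such an eigenvalue, the center-stable manifold theorem [9, Theorem III.7] places all orbits that remain nearby on a submanifold of positive codimension. A polynomial map whose Jacobian determinant is not identically zero pulls null sets back to null sets. These limits therefore attract only a null set, and the induction is complete. □

## 4. Divergence analysis

The example has *fast* rows, with $b_i=a$, and *slow* rows, with $b_i=\varepsilon a$. Their Gram matrices will be nearly Toeplitz in the unit index, so each group of rows occupies a band of frequencies.

A fast *pump* occupies a narrow band. Outside this band, the symbol of its triangular truncation is almost purely imaginary. Each step thus multiplies a slow *reservoir* at a nearby frequency by about $|1-\mathrm iy|^2=1+y^2$, for some small $y$.

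A pump distorts itself over time, so fresh pumps emerge in turn. The old ones are switched off by *clock* units and a slow *damper*. Once the reservoir is large, the term $CW\,\mathrm{UT}(W^TW)$ drives a fast *trigger* past the threshold of Lemma 1.

### 4.1. The network

Fix $0<\beta\le1/100$, and let $a>0$ be small. Put

$$
\Lambda=\ln(1/a),\quad c=a^\beta,\quad u=a^{2\beta},\quad \xi=a^{-\beta},\quad \delta=a^{1+3\beta},\quad h=a^{3/2+5\beta},
$$

$$
g=a^2u^2,\qquad \tau=\lfloor1/(ac)\rfloor,\qquad T=\lceil K_1\Lambda/g\rceil,\qquad \varepsilon=a^{K_2+10}.
$$

The letter $\kappa\ge1$ denotes constants that depend only on $\beta$ and may change from line to line. Three constants $K_0,K_1,K_2$ are fixed in the proof of Lemma 4, and $\kappa$ never depends on them. The symbols $O$ and $o$ refer to $a\to0$. They may depend on $\beta$ and the $K_j$, and are uniform in everything else.

The map $z\mapsto z(1+2a(1-z^2))$ is an increasing homeomorphism of $[0,1]$. Let $z(j)$, $j\in\mathbb Z$, be its orbit with $z(0)^2=1-c$. Set
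$$\mu(j)=z(j+1)/z(j)=1+2a(1-z(j)^2).$$
Then

$$
1\le\mu(j)\le1+2a,\qquad \mu(j)\ge1+2ac\ \ (j<0),\qquad \prod_{j\ge0}\mu(j)^2=\frac1{1-c}\le2. \tag{5}
$$

Let $k_1,\dots,k_q$ be the multiples of $\tau$ in $[T/4,T)$. Let $N$ be the least even integer with $N\ge a^{-7/2-14\beta}$, and put $r=\lceil8\delta N\rceil$. Since $q=O(\Lambda/\delta)$,

$$
n_0:=qr+2N=O(\Lambda N)\le a^{-7/2-15\beta}. \tag{6}
$$

Take $\eta C=\mathrm{diag}(aI_{qr+N},\varepsilon aI_N)$, and consider weights of the form

$$
W(k)=\begin{bmatrix}
z(k-k_1)I_r&&&Y_1(k)\\
&\ddots&&\vdots\\
&&z(k-k_q)I_r&Y_q(k)\\
0&\cdots&0&Y_J(k)\\
0&\cdots&0&Y_G(k)
\end{bmatrix}. \tag{7}
$$

Each $Y_i$ is $r\times N$, and $Y_J,Y_G$ are $N\times N$. The first $qr$ units are the clocks. They lie along mutually orthogonal eigenvectors, so (1) preserves the form (7).

Let $X_\nu=Y_\nu^TY_\nu$ for $\nu\in\{1,\dots,q,J,G\}$, and let $X_F=\sum_{i=1}^qX_i$. By (1), $Y_\nu(k+1)=Y_\nu M_\nu$. Hence $X_\nu(k+1)=M_\nu^TX_\nu M_\nu$, where

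$$
\begin{aligned}
M_i&=\mu(k-k_i)I-\mathrm{UT}\big(2a(X_F+X_J)+(1+\varepsilon)aX_G\big),\\
M_J&=(1+2a)I-\mathrm{UT}\big(2a(X_F+X_J)+(1+\varepsilon)aX_G\big),\\
M_G&=(1+2\varepsilon a)I-\mathrm{UT}\big((1+\varepsilon)a(X_F+X_J)+2\varepsilon aX_G\big).
\end{aligned} \tag{8}
$$

### 4.2. The Toeplitz system

A $2\pi$-periodic function $f(\theta)=\sum_d\hat f(d)\mathrm e^{\mathrm id\theta}$ is the symbol of the doubly infinite matrix $(\hat f(l-j))_{j,l}$. Write $\langle f\rangle=\hat f(0)$. On symbols, $\mathrm{UT}$ becomes
$$Af=\sum_{d\ge0}\hat f(d)\mathrm e^{\mathrm id\theta}.$$

For nonnegative even symbols $F_i,J,G$, with $F=\sum_iF_i$, the analogue of (8) is

$$
\begin{aligned}
F_i(k+1)&=|\mu(k-k_i)-AH(k)|^2F_i(k),\\
J(k+1)&=|1+2a-AH(k)|^2J(k),\\
G(k+1)&=|1+2\varepsilon a-AH'(k)|^2G(k).
\end{aligned} \tag{9}
$$

Here $H=2a(F+J)+(1+\varepsilon)aG$ and $H'=(1+\varepsilon)a(F+J)+2\varepsilon aG$.

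We solve (9) in a weighted Wiener (Beurling) algebra $\mathcal A$, with norm

$$
\|f\|_\omega=\sum_d\omega(d)|\hat f(d)|,\qquad \omega(d)=\exp\big((h|d|)^s\big),\qquad s=\frac1{1+\beta}.
$$

Since $\omega(d+d')\le\omega(d)\omega(d')$, the norm is submultiplicative. It dominates the uniform norm. It is not increased by $A$, by conjugation, or by taking real or imaginary parts.

For a closed set $I$, let $\|f\|_I$ be the infimum of $\|f'\|_\omega$ over all $f'\in\mathcal A$ that equal $f$ on $I$. This is the norm of a quotient Banach algebra. If $f''$ is supported in $I$, then $\|ff''\|_\omega\le\|f\|_I\|f''\|_\omega$.

For real $f\in\mathcal A$ we have $\mathrm{Re}\,Af=(f+\langle f\rangle)/2$. Off the support of $f$, Abel summation gives

$$
Af(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{f(t)\,dt}{1-\mathrm e^{\mathrm i(\theta-t)}},\qquad
\frac1{1-\mathrm e^{\mathrm iy}}=\frac12+\frac{\mathrm i}2\cot\frac y2 . \tag{10}
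$$

This extends $Af$ holomorphically away from the support. Near $y=0$, the kernel equals $\mathrm i/y+O(1)$.

**Lemma 3.** *Let $h\le\ell\le1$ and $I=[\theta_0-\ell,\theta_0+\ell]$.*

*(a) If $f$ is holomorphic with $|f|\le M$ in the disc $|\theta-\theta_0|<3\ell$, then $\|f\|_I\le\kappa M$. The same holds for a union of two such intervals whose discs are disjoint modulo $2\pi$.*

*(b) There is a smooth even function $\varphi:\mathbb R\to[0,1]$, depending only on $\beta$, with support in $[-1,1]$ and $\varphi(0)=1$, such that the periodic extension of $\varphi((\theta-\theta_0)/\ell)$ has $\omega$-norm at most $\kappa$.*

The proof is deferred to the Appendix.

The pumps, reservoir, trigger and damper will occupy the disjoint symmetric sets

$$
I_F=[-\delta,\delta],\qquad I_R=\pm[20\delta-h,20\delta+h],
$$
$$
I_J=\pm[\theta_J-h,\theta_J+h],\qquad I_D=[\pi-1,\pi+1],
$$

where $\theta_J=20\delta+20h$. Let $\varphi_F,\varphi_R,\varphi_J,\varphi_D$ be the even functions obtained by placing a rescaled copy of $\varphi$ on each interval of the corresponding set.

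**Lemma 4.** *For suitable $K_1,K_2$ and all small $a$, system (9) has a solution for $0\le k\le T$ in nonnegative even functions, each of $\omega$-norm at most $a^{-K_2}$. Every $F_i(k)$ is supported in $I_F$, and*

$$
\|F(0)+J(0)+G(0)\|_\omega=O(c),\qquad J(T)=\frac4a\,\varphi_J .
$$

**Proof.** Let $\mathcal K$ be the set of sequences $(F(k),J(k),G(k))_{0\le k<T}$ of nonnegative even functions, supported in $I_F$, $I_J$ and $I_R\cup I_D$ respectively, such that

$$
\begin{gathered}
\|F(k)\|_\omega\le K_0u,\qquad F(k)\ge \mathrm e^{-4}u\varphi_F\quad(k\ge T/2),\\
a\|J(k)\|_\omega\le\xi^{-1}2^{k-T},\qquad \|G(k)\|_\omega\le a^{-K_2}.
\end{gathered} \tag{11}
$$

From an element of $\mathcal K$ we build a new one, $(\tilde F,\tilde J,\tilde G)$. A fixed point of this map will solve (9).

*Step 1: the slow rows.* Write
$$1+2\varepsilon a-AH'(k)=1-aAF(k)-e_k.$$
By (11), $\|e_k\|_\omega\le2\xi^{-1}2^{k-T}+a^{10}$, so $\sum_{k<T}\|e_k\|_\omega=o(1)$. On $I_R\cup I_D$, the squared modulus of this multiplier is

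$$
P_k=\big(1-a\langle F(k)\rangle/2\big)^2+a^2\big(\mathrm{Im}\,AF(k)\big)^2+e_k',\qquad \|e_k'\|_\omega\le3\|e_k\|_\omega .
$$

The total loss from the first term is small, because
$$\sum_{k<T}a\langle F(k)\rangle\le K_0au\delta T=O(a^\beta\Lambda)=o(1).$$

The second term has $\omega$-norm at most $K_0^2g$. On $I_D$, its values are $O(g\delta^2)$ by (10). On $I_R$, it is at least $g/\kappa$ when $k\ge T/2$. Indeed, $\langle F(k)\rangle\ge u\delta/\kappa$ at those times, and $\cot((\theta-t)/2)\ge1/(12\delta)$ for positive $\theta\in I_R$ and $t\in I_F$.

Let $P_{k,k'}=\prod_{k\le j<k'}P_j$. These estimates give

$$
\begin{gathered}
P_{k,k'}=1+o(1)\ \text{ on }I_D,\qquad P_{k,k'}\ge\tfrac12\ \text{ and }\ P_{0,T}\ge a^{-K_1/\kappa}\ \text{ on }I_R,\\
\|P_{k,k'}\|_{I_R\cup I_D}\le2\exp\big(K_0^2g(k'-k)\big).
\end{gathered} \tag{12}
$$

Fix $K_1\ge1$ so that $P_{0,T}\ge a^{-3}$ on $I_R$, and set $K_2=K_0^2K_1+2$. Define

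$$
\tilde G=R+D,\qquad R(k)=\alpha_R\varphi_RP_{0,k},\qquad D(k)=\alpha_D\varphi_DP_{0,k},
$$

with positive scalars $\alpha_R,\alpha_D$ determined by
$$\langle R(T)\rangle=\xi h/a,\qquad \langle D(0)\rangle=2c.$$

Then $\alpha_R\le\kappa\xi a^2$ and $\alpha_D\le\kappa c$. Hence $\|\tilde G(0)\|_\omega=O(c)$, and (12) gives $\|\tilde G(k)\|_\omega\le a^{-K_2}$ for $k\le T$.

Also $\langle D(k)\rangle=2c(1+o(1))$, and the numbers $\xi_k=a\langle R(k)\rangle/h$ satisfy

$$
\tfrac12\xi\exp\big(-K_0^2g(T-k)\big)\le\xi_k\le2\xi . \tag{13}
$$

In the next two steps, put $\tilde H=2a(F+J)+(1+\varepsilon)a\tilde G$.

*Step 2: the pumps.* On $I_F$ we have $\mathrm{Re}\,A\tilde H=aF+\langle\tilde H\rangle/2$. Since $u=o(c)$ and $\xi h=o(ac)$,
$$\|\mathrm{Re}\,A\tilde H-ac\|_{I_F}=o(ac).$$

Apply (10) and Lemma 3(a) to $J$, $R$ and $D$ in the disc $|\theta|<3\delta$. Together with (11), this gives

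$$
\|\mathrm{Im}\,A\tilde H\|_{I_F}=O(au+\xi h/\delta+ac)=O(a^{1/2+\beta}).
$$

The square of this bound is $o(ac)$. Thus the multipliers $Q_{i,k}=|\mu(k-k_i)-A\tilde H(k)|^2$ satisfy

$$
\big\|Q_{i,k}-(\mu(k-k_i)-ac)^2\big\|_{I_F}=o(ac).
$$

In particular, $Q_{i,k}\ge1-3ac$ on $I_F$. By (5) and the Neumann series,

$$
\|Q_{i,k}^{-1}\|_{I_F}\le\frac1{1+ac}\quad(k<k_i),\qquad
\|Q_{i,k}\|_{I_F}\le\frac{\mu(k-k_i)^2}{1+ac}\quad(k\ge k_i).
$$

Prescribe $\tilde F_i(k_i)=u\varphi_F$, and solve $\tilde F_i(k+1)=Q_{i,k}\tilde F_i(k)$ in both directions of time. Then

$$
\|\tilde F_i(k)\|_\omega\le2u\|\varphi_F\|_\omega(1+ac)^{-|k-k_i|}.
$$

The $k_i$ are $\tau$ apart, and $(1+ac)^\tau\ge2$. So $\tilde F=\sum_i\tilde F_i$ satisfies
$$\|\tilde F(k)\|_\omega\le8u\|\varphi_F\|_\omega\le\kappa u.$$
Take $K_0$ to be this last constant, which comes from Lemma 3(b) alone.

For $T/2\le k<T$, some $i$ has $0\le k-k_i<\tau$. Hence
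$$\tilde F(k)\ge(1-3ac)^\tau u\varphi_F\ge \mathrm e^{-4}u\varphi_F.$$

*Step 3: the trigger.* The function
$$\Phi_k=1+2a-A\big[2aF(k)+(1+\varepsilon)a\tilde G(k)\big]$$
is holomorphic in the disc $|\theta-\theta_J|<3h$. There, $F$ and $D$ contribute $o(1)$ by (10).

For $t$ in the positive half of $I_R$, we have $|\theta-t-20h|\le4h$. Thus $1/(\theta-t)$ equals $1/(20h)$ with relative error at most $1/4$. The negative half of $I_R$, and the bounded part of the kernel, contribute $O(\xi_kh/\delta)$ to $\Phi_k$. With $y=\xi_k/40$, it follows that

$$
\Phi_k=1+o(1)-\mathrm iy(1+\zeta),\qquad|\zeta|\le\tfrac13 .
$$

Therefore
$$|\Phi_k|\ge\frac{1+y}{\sqrt2}-\frac y3-o(1)\ge\frac{1+y}3.$$

The same bound holds around $-\theta_J$. Lemma 3(a) gives $\|\Phi_k^{-1}\|_{I_J}\le\kappa/(1+\xi_k)$. Since $\|2aAJ(k)\|_\omega=o(1)$, a Neumann series yields

$$
\big\||1+2a-A\tilde H(k)|^{-2}\big\|_{I_J}\le\kappa(1+\xi_k)^{-2}. \tag{14}
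$$

Prescribe $\tilde J(T)=(4/a)\varphi_J$, and solve $\tilde J(k+1)=|1+2a-A\tilde H(k)|^2\tilde J(k)$ backward in time.

Let $T_1=\lfloor\beta\Lambda/(5K_0^2g)\rfloor$. During the last $T_1$ steps, (13) gives $\xi_k\ge\xi^{4/5}/2$, so the bound (14) is at most $\xi^{-3/2}$. At earlier steps it is at most $\kappa$. For $1\le t\le T$, we get

$$
a\|\tilde J(T-t)\|_\omega\le\kappa\,\xi^{-\frac32\min(t,T_1)}\kappa^{\max(t-T_1,0)}\le\xi^{-1}2^{-t}.
$$

The last inequality holds because $\xi\to\infty$ and $T=O(T_1)$.

*Step 4: the fixed point.* Steps 1–3 define a map from $\mathcal K$ to itself. The set $\mathcal K$ is convex, and it contains the constant sequence $(u\varphi_F,0,0)$.

For fixed $a$, a bounded subset of $\mathcal A$ has uniformly small Fourier tails. Its norm bound passes to uniform limits by Fatou's lemma. Hence $\mathcal K$ is compact in the uniform norm, and $A$ is continuous in that norm on bounded subsets of $\mathcal A$. All our divisors are bounded away from zero on the relevant supports, so the map is continuous.

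Schauder's theorem states that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. At such a point, $\tilde F_i,\tilde J,\tilde G$ solve (9). The asserted bounds follow from Steps 1–3. □

### 4.3. Divergence of the finite network

**Lemma 5.** *For all small $a$, the network (7) has a divergent trajectory with $\|W(0)\|^2=O(c)$.*

**Proof.** *Initial weights.* Take the solution from Lemma 4. Let $X_J(0)$ and $X_G(0)$ be the $N\times N$ Toeplitz matrices with symbols $J(0)$ and $G(0)$. They are real and positive semidefinite.

For the pumps, let $E_j(\theta)$ be the Taylor polynomial of $\mathrm e^{\mathrm ij\theta}$ at $0$ of degree $r-1$. Put

$$
X_i(0)_{jl}=\frac1{2\pi}\int_{-\delta}^{\delta}F_i(0)(\theta)\,E_j(\theta)\overline{E_l(\theta)}\,d\theta,\qquad1\le j,l\le N .
$$

This matrix is positive semidefinite of rank at most $r$. It is real because $F_i(0)$ is even.

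On $I_F$, the Taylor error is at most $(\delta N)^r/r!\le(\mathrm e/8)^r\le \mathrm e^{-r}$. So the entries of $X_i(0)$ differ from the Toeplitz entries by at most
$$3\langle F_i(0)\rangle \mathrm e^{-r}\le \mathrm e^{-r}\le1/\omega(N).$$

Factor $X_\nu(0)=Y_\nu(0)^TY_\nu(0)$, with the sizes required in (7). The norm of a Toeplitz matrix is at most the uniform norm of its symbol. By (5) and Lemma 4,

$$
\|W(0)\|^2\le(1+2ac)^{-T/2}+O(c)+qN\mathrm e^{-r}=O(c).
$$

*Comparison with the symbols.* Suppose that the trajectory does not diverge. Lemma 1 then gives, for all $k$ and $\nu$,

$$
\|X_\nu(k)\|\le\frac3{\varepsilon a},\qquad\|X_J(k)\|\le\frac3a . \tag{15}
$$

For an $N\times N$ matrix $X$ and a symbol $f$, define

$$
\mathrm{err}(X,f)=\max_{1\le j,l\le N}\omega(l)\,|X_{jl}-\hat f(l-j)|.
$$

Consider two pairs $(X,f)$ and $(X',f')$. Assume that $\hat f(d)=0$ for $d>0$, or that $\hat f'(d)=0$ for $d<0$. Then no index $t>N$ occurs in the product of the infinite matrices at an entry with $j,l\le N$. Therefore

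$$
\begin{aligned}
(XX')_{jl}-\widehat{ff'}(l-j)={}&\sum_{t=1}^NX_{jt}\big(X'_{tl}-\hat f'(l-t)\big)+\sum_{t=1}^N\big(X_{jt}-\hat f(t-j)\big)\hat f'(l-t)\\
&-\sum_{t\le0}\hat f(t-j)\hat f'(l-t).
\end{aligned}
$$

Use $\omega(l)\le\omega(t)\omega(l-t)$ in the second sum and $\omega(l)\le\omega(l-t)$ in the third. This gives

$$
\mathrm{err}(XX',ff')\le N\|X\|\,\mathrm{err}(X',f')+\big(\mathrm{err}(X,f)+\|f\|_\omega\big)\|f'\|_\omega . \tag{16}
$$

Let $d_k$ be the sum, over $\nu$, of the errors between $X_\nu(k)$ and its symbol from Lemma 4. Then $d_0\le q$.

The error between $M_\nu$ and the corresponding multiplier in (9) is at most $d_k$. The same holds for $M_\nu^T$ and the conjugate multiplier, because the $X_\nu$ are symmetric and their symbols are even.

By (4), (15) and Lemma 4, all the matrix and symbol norms involved are at most $a^{-O(1)}$. So are $N$ and $q$. Applying (16) twice to $M_\nu^TX_\nu M_\nu$, we obtain

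$$
d_{k+1}\le a^{-O(1)}(d_k+1),\qquad\text{so}\qquad d_T\le\exp\big(O(a^{-2-4\beta}\Lambda^2)\big).
$$

On the other hand, $hN\ge a^{-2-9\beta}$ and $s(2+9\beta)\ge2+6\beta$. Hence
$$\omega(N/2)\ge\exp\big(a^{-2-6\beta}/2\big).$$
For $l>N/2$, the entries $X_J(T)_{jl}$ are thus within $1/N$ of the Toeplitz entries of $f=J(T)$.

*Contradiction.* Let $v_l=\mathrm e^{\mathrm il\theta_J}$ for $N/2<l\le N$, and $v_l=0$ otherwise. Then

$$
\frac{v^*X_J(T)v}{\|v\|^2}=\sum_d\Big(1-\frac{2|d|}N\Big)_+\hat f(d)\,\mathrm e^{\mathrm id\theta_J}+O(1).
$$

Since $h|d|\le\kappa\omega(d)$, the sum differs from $f(\theta_J)=4/a$ by at most $\kappa\|f\|_\omega/(hN)=o(1/a)$. So $\|X_J(T)\|>3/a$, contrary to (15). □

**Theorem 3.** *For each $0<\gamma<2/7$, there are $p_0$ and $K$ with the following property. Let $n\ge p\ge p_0$, and let $\eta,\sigma>0$ satisfy*

$$
\eta\sigma\ge p^{-2/7+\gamma}.
$$

*Then there is a correlation matrix with eigenvalues*
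$$\sigma=\lambda_1>\dots>\lambda_n\ge p^{-K}/\eta$$
*for which every neighborhood of $W=0$ contains a nonempty open set of initial weights whose trajectories under (2) diverge.*

**Proof.** Put $a=p^{-2/7+\gamma}$. Choose $\beta\le1/100$ so small that
$$(2/7-\gamma)(7/2+15\beta)<1.$$
For large $p$, (6) gives $n_0<p$.

Take the trajectory from Lemma 5. Since it diverges, there is a time $k_*$ at which some row $y_i$ satisfies

$$
b_i\|y_i(k_*)\|^2>3. \tag{17}
$$

This strict inequality persists under small changes of the eigenvalues. Keeping $W(0)$ fixed, lower the $b_i$ slightly, so that they become distinct points of $[a/2,a)\cup[\varepsilon a/2,\varepsilon a)$ and (17) still holds.

For large $p$, we have $\|W(0)\|^2=O(a^\beta)\le1/(64L_p)$. The network has fewer than $p$ units, so Lemma 2 applies. It extends the trajectory backward, with $W(-k)\to0$.

Now add $n-n_0\ge1$ eigenvalues to $\eta C$. Let one be $\eta\sigma$ and let the others lie in $[a/2,a)$, keeping all eigenvalues distinct. Append zero rows and zero columns to make $W$ an $n\times p$ matrix. They remain zero under (2) and do not affect the other entries. The smallest eigenvalue of $\eta C$ is at least $\varepsilon a/2\ge p^{-K}$, with $K$ depending only on $\gamma$.

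Any neighborhood of zero contains some $W(-k)$ in its interior. By continuity, every initial matrix close enough to $W(-k)$ satisfies (17) after $k+k_*$ steps. Its trajectory diverges by Lemma 1. □

Theorems 1 and 3 together bound the safe learning rate from both sides.

**Corollary 1.** *As $p\to\infty$, uniformly in $n\ge p$,*

$$
\frac1{4np}\le a^*(n,p)\le p^{-2/7+o(1)}.
$$

## 5. Discussions

### 5.1. Comparison of Sanger's algorithm and Xu's algorithm

Sanger's extension [8] of Oja's rule has the DDT system

$$
W(k+1)=W+\eta\big[CW-W\,\mathrm{UT}(W^TCW)\big]. \tag{18}
$$

For comparison, we record an elementary consequence of (4).

**Proposition 1.** *If $C$ is positive definite and $\eta\sigma\le1/(9L_p^2)$, then $\{W:W^TCW\preceq3\sigma I\}$ is an invariant set of (18).*

**Proof.** Put $a=\eta\sigma$, $V=(C/\sigma)^{1/2}W$ and $U=\mathrm{UT}(V^TV)$. Then $V(k+1)=\eta CV+V(I-aU)$. If $X=VV^T\preceq3I$, then (4) gives

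$$
V(I-aU)(I-aU)^TV^T\preceq(1+9a^2L_p^2)X-aX^2\preceq(1+a)X-aX^2\preceq3(1-2a)I.
$$

Hence $\|V(k+1)\|\le a\sqrt3+(1-a)\sqrt3=\sqrt3$. □

The two rules differ in how slow rows act on fast ones. In (18), a row acts on the others in proportion to its own eigenvalue. In (2), the term $CW\,\mathrm{UT}(W^TW)$ lets a large slow row act on fast rows at full strength.

This affects the comparison of speeds made in [6]. At small learning rates, the first unit of either rule has the local convergence factor $1-\eta(\lambda_1-\lambda_2)$. Suppose that $\eta$ is chosen from $\sigma$, $n$ and $p$ alone and must be safe for every positive definite $C$. Then Sanger's rule admits an exponential decay rate for this unit that is larger than Xu's by a factor of at least $p^{2/7-o(1)}$.

### 5.2. Scope of the example

The obstruction does not need a complicated spectrum. Take $\eta\sigma=a$ in the proof of Theorem 3, omit the perturbation, and pad with the eigenvalue $\sigma$. The resulting matrix has only two distinct eigenvalues. For this class of matrices, Theorem 1 narrows the safe rate to the range from $1/(8p)$ to $p^{-2/7+o(1)}$.

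Theorem 3 is a worst-case, asymptotic statement, and $p_0$ has not been estimated. Any initial distribution with positive density near zero leads to divergence with positive probability for the constructed matrix. We do not claim that this probability is large. The theorem concerns the triangular rule (2) only, and says nothing about the symmetric LMSER subspace rule.

## 6. Conclusions

The dimension-free non-divergence condition for one LMSER unit does not extend to Xu's ordered multi-unit algorithm, even with a polylogarithmic loss and arbitrarily small initial weights. When all $n$ components are extracted, the largest value of $\eta\sigma$ that is safe for every positive definite correlation matrix lies between $1/(4n^2)$ and $n^{-2/7+o(1)}$. Determining the exact exponent remains open.

## Appendix

**Proof of Lemma 2.** Put $L=L_p$, $B=\eta C$ and $\rho^2=1/(16L)$. Write (2) as $W\mapsto(I+2B)W-\mathcal N(W)$. By (4), $\|\mathcal N(W)\|\le2aL\|W\|^3$.

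Let $\|W'\|\le\rho$. The continuous map $W\mapsto(I+2B)^{-1}(W'+\mathcal N(W))$ sends the ball of radius $2\rho$ into itself. By Brouwer's theorem, $W'$ has a preimage $W$ under (2) with $L\|W\|^2\le1/4$.

Split $W$ into the rows $Y$ with $b_i\ge a/2$ and the remaining rows $Z$, and split $W'$ likewise. Since $\|W^TBW\|\le a\|Y\|^2+\varepsilon a\|Z\|^2$, we have

$$
\|Y'\|\ge(1+a-2aL\|W\|^2)\|Y\|\ge(1+a/2)\|Y\|,
$$

$$
\|Z'\|\ge(1+\varepsilon a/2-aL\|Y\|^2)\|Z\|\ge(1+\varepsilon a/2)(1-aL\|Y\|^2)\|Z\|.
$$

Take such preimages repeatedly, starting from $W(0)$. As long as the construction continues,

$$
\|Y(-k)\|\le(1+a/2)^{-k}\|W(0)\|,\qquad\sum_{j=1}^kaL\|Y(-j)\|^2\le L\|W(0)\|^2\le\frac1{64}.
$$

Hence $\|Z(-k)\|\le\frac{64}{63}(1+\varepsilon a/2)^{-k}\|W(0)\|$. In particular, $\|W(-k)\|^2\le3\|W(0)\|^2\le\rho^2$. So the construction never stops, and $W(-k)\to0$. □

**Proof of Lemma 3.** Let $\rho=1+\beta/2$, so that $s<1/\rho<1$. There is an even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, such that
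$$|\chi^{(j)}|\le\kappa^{j+1}(j!)^\rho\quad\text{for all } j.$$
This is a standard Gevrey cutoff; see [4, Sections 1.3–1.4].

Put $\psi(y)=\chi(y)f(\theta_0+\ell y)$. Cauchy's estimates and Leibniz's rule give $|\psi^{(j)}|\le M\kappa^{j+1}(j!)^\rho$. Integrating by parts $j$ times and optimizing over $j$ yields

$$
\Big|\int\psi(y)\mathrm e^{-\mathrm ity}\,dy\Big|\le\kappa M\exp\big(-|t|^{1/\rho}/\kappa\big).
$$

The periodic extension of $\psi((\theta-\theta_0)/\ell)$ equals $f$ on $I$. Since $h\le\ell\le1$, its $\omega$-norm is at most

$$
\kappa M\ell\sum_d\exp\big((\ell|d|)^s-(\ell|d|)^{1/\rho}/\kappa\big)\le\kappa M .
$$

For two intervals, add the two extensions, whose supports are disjoint. This proves (a). For (b), apply the same Fourier estimate to $\varphi(y)=\chi(2y)$. □

## References

[1] C. Chatterjee, Z. Kang, V.P. Roychowdhury, Algorithms for accelerated convergence of adaptive PCA, IEEE Trans. Neural Networks 11 (2) (2000) 338–355.

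[2] W. Gao, Y. Li, B. Lu, Triangularized orthogonalization-free method for solving extreme eigenvalue problems, arXiv:2005.12161.

[3] W. Gao, Y. Li, B. Lu, Global convergence of triangularized orthogonalization-free method, arXiv:2110.06212.

[4] L. Hörmander, The Analysis of Linear Partial Differential Operators I, Springer, Berlin, 1983.

[5] S. Kwapień, A. Pełczyński, The main triangle projection in matrix spaces and its applications, Studia Math. 34 (1970) 43–68.

[6] J.C. Lv, Z. Yi, K.K. Tan, Convergence analysis of Xu's LMSER learning algorithm via deterministic discrete time system method, Neurocomputing 70 (2006) 362–372.

[7] E. Oja, A simplified neuron model as a principal component analyzer, J. Math. Biol. 15 (1982) 267–273.

[8] T.D. Sanger, Optimal unsupervised learning in a single-layer linear feedforward neural network, Neural Networks 2 (1989) 459–473.

[9] M. Shub, Global Stability of Dynamical Systems, Springer, New York, 1987.

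[10] L.N. Trefethen, M. Embree, Spectra and Pseudospectra, Princeton University Press, Princeton, 2005.

[11] L. Xu, Least mean square error reconstruction principle for self-organizing neural-nets, Neural Networks 6 (1993) 627–648.

[12] Z. Yi, M. Ye, J.C. Lv, K.K. Tan, Convergence analysis of a deterministic discrete time system of Oja's PCA learning algorithm, IEEE Trans. Neural Networks 16 (6) (2005) 1318–1328.

[13] P.J. Zufiria, On the discrete-time dynamics of the basic Hebbian neural-network node, IEEE Trans. Neural Networks 13 (6) (2002) 1342–1352.
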